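# A Complete Characterization of Multiple Robustness for Double Negative Control Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Double negative control estimators of the average treatment effect (ATE) are known to be consistent if one of three working models is correct or, in their bridge function form, if one of two is correct. Neither list depends on the number $K$ of levels of the unmeasured confounder. In this paper, we ask what the complete list is. We show that it is indexed by the linear subspaces $H$ of functions of the negative control outcome and the treatment. Consistency holds when the outcome bridge function is correct up to an element of $H$ and the first-stage model is correct on $H$. For linear working models, we prove that no other pattern of partial correctness guarantees consistency. We then construct a locally efficient estimator that is asymptotically normal under $2^{K-1}+1$ models, and under a continuum of models when regressors are shared across levels. We also find a fourth robust model in the binary case. Finally, on star-shaped models we show that no estimator is uniformly consistent without the subspace condition. There we determine, up to an additive constant 2, the largest factor by which the worst-case bias can be improved locally.

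## 1 Introduction

Negative control variables have long been used to detect unmeasured confounding (Lipsitch et al., 2010). Miao et al. (2018) showed that a negative control exposure and a negative control outcome can together identify the ATE. With many measured covariates, estimation usually relies on working models, and it matters which of these may be wrong.

For categorical variables, Shi et al. (2020) derived the efficient influence function and proved that the resulting estimator is consistent under a union of three models. Their construction parallels that of Wang and Tchetgen Tchetgen (2018) for instrumental variables. Cui et al. (2024) wrote the influence function in terms of two bridge functions and proved consistency when either is correct; see also Kallus et al. (2021). Further robustness is known when there are mediators or several time points (Molina et al., 2017; Rotnitzky et al., 2017; Dukes et al., 2023; Gao et al., 2025). On the general side, convexity of a model makes influence functions robust (Robins and Rotnitzky, 2001; Ying, 2024). That principle verifies a proposed model, but does not list the models that can be proposed.

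These results leave a simple question. Shi et al. (2020) obtain three models whether the confounder has two levels or twenty. Why three, and are there others?

In this paper, we answer this question. The three known models correspond to three members of a family of subspaces, and the family is exhaustive (Theorem 1). For one counterfactual mean there are exactly $K+1$ types of robust model, which explains the number three in the binary case. The additional robustness can be attained with estimated nuisance parameters, including at laws where both bridge functions are misspecified (Theorem 2). A converse holds for arbitrary estimators (Theorem 3).

Several of our tools come from other fields. The identifying formula says that a certain bordered matrix is singular, and our robust models correspond to *compression spaces* of singular matrices (Eisenbud and Harris, 1988). Lemma 1 is a form of the decomposition of Kalman (1963). The converse in Theorem 1 is a statistical counterpart of the description of compression spaces by noncommutative rank (Fortin and Reutenauer, 2004). Theorem 3 combines the mixtures of Robins and Ritov (1997), moment-matching priors (Lepski et al., 1999), and Chebyshev rational functions (Borwein and Erdélyi, 1995). It is related to the structure-agnostic bounds of Balakrishnan et al. (2023) and Jin and Syrgkanis (2025), which give rates over $L_2$ neighborhoods for other functionals. We prove what we need from these tools directly.

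Section 2 gives notation and a reparameterization of the bias. Section 3 contains the characterization, Section 4 the estimator, and Section 5 the lower bound. Section 6 concludes. Proofs are in the supplementary material.

## 2 Identification and reparameterization

We observe independent copies of $O=(Y,W,Z,A,X)$. Here $Y$ is a bounded outcome, $A$ is a binary treatment, $X$ is a vector of covariates, and $W$ and $Z$ are the negative control outcome and exposure. The confounder $U$ is unobserved. The target is $\Delta=E[Y(1)-Y(0)]$. We use the assumptions of Shi et al. (2020).

**Assumption 1.** $Y(a,z)=Y(a)$, $W(a,z)=W$, $Y=Y(A)$, and $(Z,A)\perp\!\!\!\perp(Y(a),W)\mid(U,X)$.

**Assumption 2.** Each of $U,W,Z$ has $K\ge2$ levels. For all $a,z,x$, we have $P(A=a,Z=z\mid x)>0$, and the matrix $P(\mathbf W\mid\mathbf Z,a,x)$ is invertible.

Let $m=2K$. Let $\mathbf w=\mathbf w(W,A)$ and $\mathbf z=\mathbf z(Z,A)$ be the indicator vectors in $\mathbb R^m$ of $(W,A)$ and $(Z,A)$, and put $\mathbf v=\mathbf w(W,1)-\mathbf w(W,0)$. We identify $u\in\mathbb R^m$ with the function $\mathbf w^\top u$ of $(W,A)$. For a law $P$ of $(Y,W,Z,A)$, define
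$$
M=E_P[\mathbf z\mathbf w^\top],\qquad b=E_P[\mathbf zY],\qquad c=E_P[\mathbf v].
$$
Call $P$ *admissible* if $M$ is invertible, and in that case set
$$
h=M^{-1}b,\qquad q=M^{-\top}c,\qquad \Delta(P)=c^\top h .
$$
Thus $h$ is the outcome bridge function and $q$ is the signed treatment bridge function. Write $P_x$ for the conditional law given $X=x$. Under Assumptions 1 and 2, $P_x$ is admissible and $\Delta=E[\Delta(P_X)]$ (Miao et al., 2018). We always assume that this expectation exists. The efficient influence function is $\varphi(O;h,q)-\Delta$, where
$$
\varphi(O;h,q)=q^\top\mathbf z\,(Y-\mathbf w^\top h)+\mathbf v^\top h
$$
and $h,q$ are evaluated at $P_X$ (Shi et al., 2020, supplement; Cui et al., 2024).

The *first stage* of $P$ is the injective linear map
$$
Tu=(Mu,\ c^\top u).
$$
It depends only on the law of $(W,Z,A)$. Let $P^*$ be an admissible working law, mark its quantities with a star, and write $\varphi^*=\varphi(O;h^*,q^*)$. We describe $P$ relative to $P^*$ by
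$$
G=(M^*)^{-1}M,\qquad d=h-h^*,\qquad e=c-M^\top q^* .
$$
The three quantities $G$, $Gd=(M^*)^{-1}(b-Mh^*)$ and $e$ are linear in $P$. Direct substitution gives, for every $h'$ and $u$,
$$
E_P[\varphi(O;h',q^*)]-\Delta(P)=e^\top(h'-h),\qquad Tu-T^*Gu=(0,\ e^\top u).\tag{1}
$$

**Definition.** For a subspace $H\subseteq\mathbb R^m$, let $\mathcal C_H=\mathcal C_H(P^*)$ be the set of admissible laws with
$$
h-h^*\in H\qquad\text{and}\qquad TH=T^*H .
$$

The second condition is what we mean by the first stage being correct on $H$. It is weaker than $T=T^*$ on $H$. By (1), $P\in\mathcal C_H$ if and only if
$$
GH\subseteq H,\qquad Gd\in H,\qquad e\perp H.\tag{2}
$$
Here we used that $G$ is invertible, so that $GH\subseteq H$ implies $GH=H$. In particular, $\mathcal C_H$ is defined by linear moment restrictions. For $H=\{0\}$ these say that $h^*$ is correct, and for $H=\mathbb R^m$ they say that $q^*$ is correct.

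**Remark 1.** Our results concern the identifying functional, but the local examples below can all be realized causally. Suppose $Y$ is binary and $P^*$ arises from Assumptions 1 and 2 with all probabilities positive. Then so does every $P$ near $P^*$. To see this, keep the matrix $P^*(\mathbf W\mid\mathbf U)$, solve for $P(\mathbf U,\mathbf Z,a)$ from $P(\mathbf W,\mathbf Z,a)$, and then solve for $P(y,\mathbf W\mid\mathbf U,a)$ from $P(y,\mathbf W,\mathbf Z,a)$. The solutions have the required sums and are positive by continuity.

## 3 Characterization of multiple robustness

### 3.1 Fixed working values

By (1), the bias of $\varphi^*$ is $-e^\top d$. This may vanish by coincidence. The following lemma describes when it also vanishes along the mixtures $P_t=(1-t)P^*+tP$.

**Lemma 1.** For admissible $P$ and $P^*$, the following are equivalent.

(a) $P\in\mathcal C_H$ for some subspace $H$.

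(b) $e^\top G^id=0$ for $i=0,\dots,m-1$.

(c) $E_{P_t}[\varphi^*]=\Delta(P_t)$ for all small $t\ge0$.

(d) $\Delta(P_t)$ is affine in $t$ on some interval of positive length.

### 3.2 Fitted working models

In practice the working model is fitted, so that errors at one covariate value affect the fit at others. Take $P^*$ to be free of $x$ for now. Given bounded regressors $\psi(x)\in\mathbb R^p$ and index functions $\chi(x)\in\mathbb R^p$, let $\hat B\in\mathbb R^{m\times p}$ solve
$$
\mathbb P_n\big[\mathbf z\,\{Y-\mathbf w^\top(h^*+B\psi(X))\}\,\chi(X)^\top\big]=0,\tag{3}
$$
where $\mathbb P_n$ is the sample mean. Put
$$
\hat\Delta=\mathbb P_n\,\varphi\big(O;h^*+\hat B\psi(X),\,q^*\big).
$$
By (3), $\hat\Delta$ is unchanged if $q^*$ is replaced by $q^*+D\chi(X)$ for any matrix $D$. It is therefore the doubly robust estimator of Cui et al. (2024) with these linear working models for both bridge functions.

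Let $\mathcal C$ be any set of admissible laws that contains $P^*$. Call $\mathcal C$ a *robustness class* if $\hat\Delta$ is consistent whenever $P_x\in\mathcal C$ for all $x$. This is required for every covariate distribution and all $\psi,\chi$ for which the population version of (3) has a unique solution. A robustness class is thus a pattern of partial correctness that guarantees consistency. We impose no convexity, smoothness or parameterization on it.

**Theorem 1.** A set $\mathcal C$ as above is a robustness class if and only if $\mathcal C\subseteq\mathcal C_H$ for a single subspace $H$. If there is no such $H$, then $\hat\Delta$ is inconsistent in an example with $p\le2K$ in which $X$ takes at most $4K+1$ values.

### 3.3 The number of types of robustness

Lemma 1 and Theorem 1 also apply to the single mean $E[Y(1)]$. Take $m=K$, let $\mathbf v=\mathbf w$ be the indicator vector of $W$, and let $\mathbf z$ be $A$ times the indicator vector of $Z$.

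**Corollary 1.** Consider $E[Y(1)]$, with $Y$ binary and $P^*$ strictly positive. The maximal robustness classes are exactly the sets $\mathcal C_H$ with $H\subseteq\mathbb R^K$, and distinct subspaces give distinct classes. If $\dim H=j$, then $\mathcal C_H$ imposes exactly $K+j(K-j)$ independent linear restrictions.

There are thus $K+1$ types, one for each dimension. The two bridge models impose the fewest restrictions, but every intermediate class is also maximal. When $K=2$ there are three types, and Section 4.2 shows that Shi et al. (2020) found one model of each.

**Remark 2.** The common subspace in Theorem 1 is a stronger requirement than Lemma 1 for each law separately. In Corollary 1 take $K=2$, let $\Omega$ be a rotation by a right angle, and let
$$
\mathcal C=\{P: G=sI\text{ for some }s>0,\ \ e=\Omega Gd\}.
$$
This set is convex, and each member lies in $\mathcal C_H$ with $H=\operatorname{span}(d)$. No single $H$ works, because $d$ takes all directions and $e$ is not always zero.

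This example also shows that the freedom to choose $\chi$ is needed in Theorem 1. If $\chi=\psi$, the limiting bias on $\mathcal C$ is the trace of
$$
E[\psi(Gd)^\top]\,\Omega^\top E[Gd\,\psi^\top]\cdot E[s\psi\psi^\top]^{-1}.
$$
This is a skew-symmetric matrix times a symmetric one, so the bias is zero.

## 4 Multiply robust estimation of $\Delta$

### 4.1 The estimator

We now let the first stage depend on $x$ and be estimated. Let $M(x;\alpha)$ and $c(x;\alpha)$ be a working first stage, and put $q(x;\alpha)=M(x;\alpha)^{-\top}c(x;\alpha)$. Model the outcome bridge function by
$$
h(x;\alpha,\beta)=h^\circ(x;\alpha)+N(x;\alpha)\Psi(x)\beta .
$$
Here $h^\circ$ is an offset, the columns of $N$ form a basis of the functions of $(W,A)$, and $\Psi$ is an $m\times p$ design matrix. Given an estimator $\hat\alpha$, let $\hat\beta$ solve
$$
\mathbb P_n\big[\Psi(X)^\top N(X;\hat\alpha)^{-1}M(X;\hat\alpha)^{-1}\mathbf z\,\{Y-\mathbf w^\top h(X;\hat\alpha,\beta)\}\big]=0.\tag{4}
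$$
Define
$$
\hat\Delta_{\rm mr}=\mathbb P_n\,\varphi\big(O;h(X;\hat\alpha,\hat\beta),\,q(X;\hat\alpha)\big).
$$
The instruments $N^{-1}M^{-1}\mathbf z$ in (4) are the dual basis of the columns of $N$ under the working first stage. This choice confines the effect of a misspecified coefficient to the relevant subspace.

**Assumption 3.** The estimator $\hat\alpha$ is asymptotically linear with limit $\alpha^*$. The design $\Psi$ is bounded. Near $\alpha^*$, the working functions $M^{-1},c,h^\circ,N,N^{-1}$ and their first two derivatives in $\alpha$ are bounded uniformly in $x$. The matrix $J=E[\Psi^\top N^{-1}GN\Psi]$ is nonsingular, where $N$ and the working first stage in $G$ are evaluated at $\alpha^*$.

Let $\Pi_L$ denote orthogonal projection onto a subspace $L\subseteq\mathbb R^m$. Call $L$ *compatible* with the design if for every $\beta$ there is a $\beta'$ with $\Pi_L\Psi(x)\beta=\Psi(x)\beta'$ for all $x$. Put $H(x)=N(x;\alpha^*)L$. Let $\mathcal M_L$ be the model in which, for some $\beta_0$ and almost all $x$,
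$$
h(x)-h(x;\alpha^*,\beta_0)\in H(x),\qquad T_xH(x)=T(x;\alpha^*)H(x).
$$

**Theorem 2.** Under Assumptions 1–3, $\hat\Delta_{\rm mr}$ is consistent, asymptotically linear and asymptotically normal at every law in $\bigcup_L\mathcal M_L$, where the union is over all compatible $L$. If both the first stage and the bridge model are correct, its influence function is the efficient influence function.

The estimator does not use $L$. If every coordinate of $\Psi\beta$ has its own parameters, all $2^{2K}$ coordinate subspaces are compatible. If these coordinates also use the same regressors, every subspace is compatible. Standard errors follow from the usual sandwich formula.

### 4.2 Polytomous negative controls

We next specialize to the nuisance functions of Shi et al. (2020). Let $\Gamma$ be the vector of indicators of the $K-1$ non-reference levels of $W$, and let $z_0$ be a reference level of $Z$. Write
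$$
f(a,z\mid x)=P(A=a,Z=z\mid x),\quad \nu(a,z,x)=E[\Gamma\mid a,z,x],\quad \mu(a,x)=E[Y\mid a,z_0,x].
$$
Their ratio function $R(a,x)\in\mathbb R^{K-1}$ satisfies
$$
h(W,a,x)=\mu(a,x)+R(a,x)^\top\{\Gamma-\nu(a,z_0,x)\}.
$$
The *contrasts of level $j$* are the differences $\nu_j(a,z,x)-\nu_j(0,z_0,x)$. Their three models require correct specification of

- $\mathcal M_1$: $f$ and all of $R$;
- $\mathcal M_2$: $f$ and the contrasts of all levels;
- $\mathcal M_3$: $\mu$, $\nu$ and $R$.

Let $\alpha$ index $f,\nu,\mu$, and model $R_j(a,x)=\beta_j^\top\psi_j(a,x)$. Take $h^\circ=\mu$, and let the columns of $N$ be the functions $1(A=a)$ and $1(A=a)\{\Gamma_j-\nu_j(a,z_0,x;\alpha)\}$. We call $R_j$ correct if its working model contains the truth. We call any other component correct if its value at $\alpha^*$ is the truth. The g-estimating equations of Shi et al. (2020) are solved level by level. They therefore give correct contrasts for level $j$ whenever the models for $f$ and for those contrasts are correctly specified.

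**Corollary 2.** Under Assumptions 1–3, $\hat\Delta_{\rm mr}$ is consistent and asymptotically normal if either

(i) $\mu$, $\nu(\cdot,z_0,\cdot)$ and $R$ are correct; or

(ii) $f$ is correct and, for each level $j$ separately, either $R_j$ or the contrasts of level $j$ are correct.

If all $\psi_j$ equal a common $\psi$, the following also suffices: $f$ is correct, and there are a subspace $S\subseteq\mathbb R^{K-1}$ and a matrix $B_0$ such that $R-B_0\psi$ takes values in $S$ and the contrasts of $\ell^\top\Gamma$ are correct for all $\ell\in S$.

Conditions (i) and (ii) describe $2^{K-1}+1$ models. Among them, $\mathcal M_3$ is covered by $H=\{0\}$, $\mathcal M_1$ by the space of functions of $A$, and $\mathcal M_2$ by $H=\mathbb R^m$. In the remaining models some ratios and some contrasts may be wrong, so in general neither bridge function is correct. The last statement of the corollary gives a continuum of models when $K\ge3$. All this requires only a particular choice of the index function for $R$, which Shi et al. (2020) leave to the user.

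### 4.3 A fourth model in the binary case

For the ATE, the subspace $H$ need not split across treatment arms, so the biases in the two arms can cancel systematically. Let $K=2$ and define
$$
\bar R(x)=f(0\mid x)R(1,x)+f(1\mid x)R(0,x),\qquad R'(x)=R(1,x)-R(0,x),
$$
where $f(a\mid x)=P(A=a\mid x)$. Then $R(a,x)=\bar R(x)+(2a-1)f(a\mid x)R'(x)$.

**Corollary 3.** Model $R$ in this form, with separate linear working models for $\bar R$ and $R'$. Fit $E[W\mid A,Z,X]$ without an additive $A$–$Z$ interaction. Under Assumptions 1–3, $\hat\Delta_{\rm mr}$ is consistent and asymptotically normal under $\mathcal M_1\cup\mathcal M_2\cup\mathcal M_3\cup\mathcal M_4$, where in $\mathcal M_4$ the models for $f$ and $\bar R$ are correct and the true interaction is zero.

In $\mathcal M_4$, the effects of $A$ and of $Z$ on $W$, the difference $R'$, and both baseline regressions may all be misspecified.

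## 5 Limits of robustness for arbitrary estimators

Could a different estimator be robust where the subspace condition fails? Fix a nonatomic covariate distribution $F$ and working laws $P_x^*$ with bounded $h^*$ and $q^*$. Let $\mathcal M$ be a set of laws with covariate distribution $F$ and admissible conditional laws.

Call $\mathcal M$ *star-shaped* if, for each of its members and each measurable $t(x)\in[0,1]$, it contains the law with conditionals $\{1-t(x)\}P_x^*+t(x)P_x$. In words, if a departure from the working law is allowed, then so is any fraction of it, and the fraction may vary with $x$. This holds for models given by linear conditional moment restrictions that $P^*_x$ satisfies, once segments that pass through a singular $M$ are excluded. Define
$$
\operatorname{Bias}(\mathcal M)=\sup_{\mathcal M}|E[\varphi^*]-\Delta| .
$$
The estimator $\mathbb P_n\varphi^*$ has error at most $\operatorname{Bias}(\mathcal M)+O_p(n^{-1/2})$, uniformly over $\mathcal M$.

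**Theorem 3.** Let $\mathcal M$ be star-shaped.

(a) Suppose that the spectral radius of $G(x)$ is at most $\rho$ throughout $\mathcal M$, and put $\kappa=2(1+2K\sqrt\rho)^2$. For every $n$, every estimator $\tilde\Delta$, and every $s<\operatorname{Bias}(\mathcal M)/\kappa$,
$$
\sup_{\mathcal M}\ \Pr(|\tilde\Delta-\Delta|>s)\ge\tfrac12 .
$$

(b) If any estimator is uniformly consistent on $\mathcal M$, then every law in $\mathcal M$ satisfies $P_x\in\mathcal C_{H(x)}(P_x^*)$ for some subspace $H(x)$, for almost all $x$.

(c) For every $\eta\in(0,1)$ there is a star-shaped model with $\rho\le1+\eta$ and $\operatorname{Bias}(\mathcal M)>0$ on which the sample mean of some bounded function has absolute bias at most $\operatorname{Bias}(\mathcal M)/\{2(1+2K)^2-2-\eta\}$.

The converse of (b) follows from (1). Thus, on star-shaped models, the subspace condition is necessary and sufficient for uniformly consistent estimation. Parts (a) and (c) treat approximate robustness. Near the working law, the largest possible improvement over the bias of the influence function is a factor between $2(1+2K)^2-2$ and $2(1+2K)^2$.

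## 6 Final remarks

The known robust models for double negative control adjustment are a few members of a family indexed by subspaces. A richer confounder brings more nuisance functions, but also more ways for the estimator to tolerate their misspecification.

Our results have three limitations. First, we have treated only $|W|=|Z|=|U|$, so negative controls with more levels must be coarsened. Second, the limit theory in Theorem 2 is pointwise and does not address nearly singular first stages. Third, necessity of a common subspace is proved for linear working models with freely chosen index functions. For arbitrary estimators the subspace may depend on the law, as Remark 2 shows.

---

# Supplementary material

## S.1 Proof of Lemma 1

Put $G_t=(1-t)I+tG$. The triple $(G,Gd,e)$ is linear in the law and equals $(I,0,0)$ at $P^*$. At $P_t$ it therefore equals $(G_t,tGd,te)$. By (1), whenever $G_t$ is invertible,
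$$
r(t):=\Delta(P_t)-E_{P_t}[\varphi^*]=t^2e^\top G_t^{-1}Gd.\tag{5}
$$
This is a rational function with $r(0)=r'(0)=0$. Since $E_{P_t}[\varphi^*]$ is affine in $t$, each of (c) and (d) is equivalent to $r\equiv0$.

Near zero, $r(t)=t^2\sum_{i\ge0}(-t)^ie^\top(G-I)^iGd$. Hence $r\equiv0$ if and only if $e$ is orthogonal to $GH_0$, where $H_0=\operatorname{span}\{G^id:i\ge0\}$. Invertibility gives $GH_0=H_0$. By the Cayley–Hamilton theorem, $H_0$ is spanned by the vectors with $i<m$. So $r\equiv0$ is equivalent to (b).

If (b) holds, then (2) holds with $H=H_0$. Conversely, any $H$ satisfying (2) contains $H_0$ and is orthogonal to $e$, which gives (b). $\square$

## S.2 Proof of Theorem 1

The population version of (3) is
$$
E[G(X)\{d(X)-B\psi(X)\}\chi(X)^\top]=0.\tag{6}
$$
If it has a unique solution $B^*$, then $\hat B\to B^*$ by the law of large numbers. By (1), $\hat\Delta-\Delta$ then converges to
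$$
E[e(X)^\top\{B^*\psi(X)-d(X)\}].\tag{7}
$$

*Sufficiency.* Suppose $P_x\in\mathcal C_H$ for all $x$. Let $H^p$ be the space of $m\times p$ matrices with columns in $H$. The linear map $B\mapsto E[GB\psi\chi^\top]$ is injective and maps $H^p$ into itself, so it maps $H^p$ onto itself. Since $E[Gd\chi^\top]\in H^p$, we get $B^*\in H^p$. Then $B^*\psi-d\in H$ and $e\perp H$, so (7) is zero.

*Necessity.* Fix $1\le l\le m$ and laws $P_0,\dots,P_l\in\mathcal C$, with associated quantities $(G_j,d_j,e_j)$. Take $p=l$. Let $u_1,\dots,u_l$ be the standard basis of $\mathbb R^l$, and set $u_0=u_{l+1}=0$. Let $X$ take the following $2l+1$ values, where $\epsilon_0,\dots,\epsilon_l>0$ are arbitrary.

| Value of $X$ | Probability proportional to | Conditional law | $\chi$ | $\psi$ |
|---|---|---|---|---|
| $x_i^*$, $1\le i\le l$ | $1$ | $P^*$ | $u_i$ | $u_i$ |
| $x_j$, $0\le j\le l$ | $\epsilon_j$ | $P_j$ | $u_j$ | $u_{j+1}$ |

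Write $\beta_1,\dots,\beta_l$ for the columns of $B$, and put $\beta_{l+1}=0$. Equation (6) becomes
$$
\beta_i=\epsilon_iG_i(d_i-\beta_{i+1}),\qquad i=1,\dots,l,
$$
which has a unique solution by back substitution. Up to a positive factor, (7) equals
$$
\sum_{j=0}^l\epsilon_j\,e_j^\top(\beta_{j+1}-d_j).
$$
This is a polynomial in $\epsilon_0,\dots,\epsilon_l$, and only its $j=0$ term involves $\epsilon_0$. The coefficient of $\epsilon_0\epsilon_1\cdots\epsilon_l$ is $(-1)^{l-1}e_0^\top G_1\cdots G_ld_l$. If $\hat\Delta$ is consistent in all these examples, the polynomial vanishes identically. Hence
$$
e_0^\top G_1\cdots G_l\,d_l=0\qquad\text{for all } l\le m\text{ and all }P_0,\dots,P_l\in\mathcal C.\tag{8}
$$

Let $H_k$ be the span of all vectors $G_1\cdots G_ld_l$ with $1\le l\le k$ and $P_1,\dots,P_l\in\mathcal C$. Then
$$
H_{k+1}=H_k+\sum_{P\in\mathcal C}G(P)H_k .
$$
The sequence therefore increases strictly until it becomes constant, and it is constant from $k=m$ onward. Put $H=H_m$. For every $P\in\mathcal C$ we have $GH\subseteq H$ and $Gd\in H$, and (8) gives $e\perp H$. By (2), $\mathcal C\subseteq\mathcal C_H$. The examples used have $p\le2K$ and at most $4K+1$ covariate values. $\square$

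## S.3 Proof of Corollary 1

The linear map from signed measures to $(M,b,c)$ is onto. Indeed, the cells with $A=1$ set $M$, moving mass between the two values of $Y$ sets $b$, and the cells with $A=0$ then set $c$. Hence the map to $(G,Gd,e)$ is also onto.

The three conditions in (2) therefore impose $j(K-j)$, $K-j$ and $j$ independent homogeneous linear equations. They remain independent on measures of total mass one, because $P^*$ satisfies them.

Now take $u\in H$ and $v\perp H$. By surjectivity, a small perturbation of $P^*$ is a positive measure with $(G,Gd,e)=(I,\epsilon u,\epsilon v)$. After normalization it is a law in $\mathcal C_H$. If $\mathcal C_H\subseteq\mathcal C_{H'}$, it follows that $u\in H'$ and $v\perp H'$ for all such $u,v$. Hence $H=H'$. Theorem 1 completes the proof. $\square$

## S.4 Proof of Theorem 2

Fix a law in $\mathcal M_L$, and evaluate all working functions at $\alpha^*$. Put
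$$
\tilde G=N^{-1}GN,\qquad \theta(x)=N^{-1}\{h(x)-h(x;\alpha^*,\beta_0)\}.
$$
By the definition of $\mathcal M_L$ and (1), almost surely $\theta\in L$, $\tilde GL\subseteq L$ and $e\perp NL$. The population version of (4) has the unique solution $\beta^*$ given by
$$
J(\beta^*-\beta_0)=E[\Psi^\top\tilde G\theta].\tag{9}
$$

Let $V=\{\gamma:\Psi\gamma\in L\text{ a.s.}\}$ and $V'=\{\gamma:\Psi\gamma\in L^\perp\text{ a.s.}\}$. Compatibility gives $V+V'=\mathbb R^p$. Nonsingularity of $J$ gives $V\cap V'=\{0\}$. For $\gamma\in V$ and $\gamma'\in V'$,
$$
\gamma'^\top J\gamma=E[(\Psi\gamma')^\top\tilde G\Psi\gamma]=0 .
$$
Thus $JV\subseteq(V')^\perp$, and equality holds by comparing dimensions. The right side of (9) lies in $(V')^\perp$ because $\tilde G\theta\in L$. Therefore $\beta^*-\beta_0\in V$, and $h(x;\alpha^*,\beta^*)-h(x)\in NL$ almost surely.

Write $\varphi(\alpha,\beta)$ for the summand of $\hat\Delta_{\rm mr}$ and $g(\alpha,\beta)$ for the summand in (4). Since $e\perp NL$, (1) gives $E[\varphi(\alpha^*,\beta^*)]=\Delta$.

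Equation (4) is linear in $\beta$, and its coefficient matrix converges to $-J$. By Assumption 3 and Taylor expansion,
$$
\hat\beta-\beta^*=J^{-1}\{\mathbb P_ng+E[\partial_\alpha g](\hat\alpha-\alpha^*)\}+o_p(n^{-1/2}),
$$
$$
\hat\Delta_{\rm mr}-\Delta=\mathbb P_n(\varphi-\Delta)+E[\partial_\alpha\varphi](\hat\alpha-\alpha^*)+E[\partial_\beta\varphi](\hat\beta-\beta^*)+o_p(n^{-1/2}),
$$
with all functions evaluated at $(\alpha^*,\beta^*)$. This proves asymptotic linearity, and hence asymptotic normality.

If both working models are correct, then $\theta=0$ and $\beta^*=\beta_0$. By (1),
$$
E[\varphi(\alpha,\beta)]-\Delta=E\big[\{q(X)-q(X;\alpha)\}^\top M(X)\{h(X;\alpha,\beta)-h(X)\}\big].
$$
This is of second order at $(\alpha^*,\beta^*)$. Both expected derivatives therefore vanish, leaving the efficient influence function. $\square$

## S.5 Proofs of Corollaries 2 and 3

*Corollary 2.* Under (i), the bridge model is correct and we take $L=\{0\}$.

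Otherwise, let $S\subseteq\mathbb R^{K-1}$ be the subspace in the last statement. Under (ii), let it be the coordinate subspace of the levels with correct contrasts. Choose $L$ so that
$$
H=\operatorname{span}\{1(A=a),\ 1(A=a)\,\ell^\top\Gamma:\ a=0,1,\ \ell\in S\}.
$$
Projection onto $L$ applies $\Pi_S$ to $R(a,x;\beta)$ in each arm. Under (ii) this sets some $\beta_j$ to zero, and with common regressors it replaces $B\psi$ by $\Pi_SB\psi$. So $L$ is compatible in both cases.

For a suitable $\beta_0$, the difference $R-R(\cdot;\beta_0)$ takes values in $S$. The error in the bridge function then lies in $H$.

Since $f$ is correct, $T$ and $T^*$ agree on functions of $A$. For $\ell\in S$, the difference $\gamma(x)=\ell^\top(\nu-\nu^*)$ does not depend on $(a,z)$. Hence
$$
T\{1(A=a)\ell^\top\Gamma\}=T^*\{1(A=a)(\ell^\top\Gamma+\gamma)\}.
$$
Thus $TH=T^*H$, and Theorem 2 applies. $\square$

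*Corollary 3.* Suppress $x$, and put $\tilde W=W-\nu(A,z_0;\alpha)$. Let the columns of $N$ be
$$
1(A=0),\qquad 1(A=1),\qquad \tilde W,\qquad (2A-1)f(A;\alpha)\tilde W.
$$
They form a basis, and the last two have coefficients $\bar R$ and $R'$. All coordinate subspaces are compatible. The models $\mathcal M_1,\mathcal M_2,\mathcal M_3$ are handled as in Corollary 2.

Under $\mathcal M_4$, take $H=\operatorname{span}\{1,A,u\}$ with $u=(2A-1)f(A)W$. Since $f$ and $\bar R$ are correct, the bridge error lies in $H$, and $T=T^*$ on functions of $A$.

Write $\nu(a,z)=\nu_0+\delta a+\xi z$, and likewise for $\nu^*$. Invertibility of $M^*$ gives $\xi^*\ne0$. Set
$$
\lambda=\xi/\xi^*,\qquad \gamma(a)=(2a-1)f(a)\{\nu_0+\delta a-\lambda(\nu_0^*+\delta^*a)\}.
$$
Substitution gives $Mu=M^*(\lambda u+\gamma)$ and
$$
c^\top u=\nu_0+\delta f(1)+\xi E[Z]=c^{*\top}(\lambda u+\gamma).
$$
Thus $Tu=T^*(\lambda u+\gamma)$. Hence $TH=T^*H$, and Theorem 2 applies. $\square$

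## S.6 Proof of Theorem 3

We first prove an inequality of Markov type for rational functions.

**Lemma 2.** Let $G$ be a real $m\times m$ matrix with eigenvalues $\lambda_1,\dots,\lambda_m\notin(-\infty,0]$. Put $\omega(t)=\det G_t$, and let $\mathcal R$ be the space of functions $\pi/\omega$, where $\pi$ is a real polynomial of degree at most $m+1$. There are nodes $0=t_0<\dots<t_{m+1}=1$ and weights $a_i$, continuous in $G$, such that
$$
g(1)-g(0)-g'(0)=\sum_ia_ig(t_i)\quad\text{for all }g\in\mathcal R,\qquad \sum_i|a_i|\le2\Big(1+\sum_{j=1}^m|\lambda_j|^{1/2}\Big)^2 .
$$

*Proof.* Let $\sigma_0=1$, and let $\sigma_j$ be the square root of $\lambda_j$ with positive real part. Put $\Lambda=\sum_{j=0}^m\operatorname{Re}\sigma_j$ and $\Sigma=\sum_{j=0}^m|\sigma_j|$. For $s\ge0$, set
$$
t=\frac{s^2}{1+s^2},\qquad \Phi(s)=\prod_{j=0}^m(1+\mathrm i\sigma_js),\qquad Q(t)=\cos\{2\arg\Phi(s)\}.
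$$
The $\sigma_j$ are closed under conjugation, so $\overline{\Phi(s)}=\Phi(-s)$. Thus $|\Phi(s)|^2=(1+s^2)^{m+1}\omega(t)$, and $\operatorname{Re}\{\Phi(s)^2\}$ is an even polynomial of degree at most $2m+2$. It follows that $Q\in\mathcal R$.

The argument of $1+\mathrm i\sigma_js$ has derivative $\operatorname{Re}\sigma_j/|1+\mathrm i\sigma_js|^2>0$, and it tends to $\pi/2+\arg\sigma_j$. So $2\arg\Phi$ increases strictly from $0$ to $(m+1)\pi$. Let $t_i$ be the point where it equals $i\pi$. These points are continuous in $G$, and
$$
Q(t_i)=(-1)^i,\qquad Q'(0)=-2\Lambda^2 .
$$

Lagrange interpolation in $\mathcal R$ gives $g'(0)=\sum_i\gamma_ig(t_i)$, where $\gamma_i$ is the derivative at zero of
$$
\frac{\omega(t_i)}{\omega(t)}\prod_{j\ne i}\frac{t-t_j}{t_i-t_j}.
$$
Since $\omega>0$ on $[0,1]$, the sign of $\gamma_i$ is $(-1)^{i-1}$ for $i\ge1$. Also,
$$
\gamma_0=-\sum_{i\ge1}t_i^{-1}-(\operatorname{tr}G-m)\le-1-\operatorname{tr}G .
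$$
Taking $g=Q$ gives $\sum_{i\ge1}|\gamma_i|=\gamma_0+2\Lambda^2$.

Set $a_0=-1-\gamma_0$, $a_{m+1}=1-\gamma_{m+1}$, and $a_i=-\gamma_i$ otherwise. These weights satisfy the required identity, and
$$
\sum_i|a_i|\le|1+\gamma_0|+1+\gamma_0+2\Lambda^2\le2\Lambda^2+2\max(0,-\operatorname{tr}G).
$$
Finally,
$$
-\operatorname{tr}G\le\sum_j\{|\sigma_j|^2-(\operatorname{Re}\sigma_j)^2\}\le\Sigma^2-\Lambda^2 ,
$$
so $\sum_i|a_i|\le2\Sigma^2$. $\square$

*Proof of (a).* Fix a law in $\mathcal M$. Write $P_{x,t}=(1-t)P_x^*+tP_x$, and let $r_x$ be the function (5). Every $P_{x,t}$ is admissible, so $G(x)$ has no eigenvalue in $(-\infty,0]$.

The functions $1$, $t$ and $r_x$ belong to $\mathcal R$. Lemma 2 therefore gives nodes and weights, measurable in $x$, with
$$
\sum_i a_i=\sum_i a_it_i=0,\qquad \sum_i a_ir_x(t_i)=r_x(1),\qquad \sum_i|a_i|\le\kappa .
$$
Let $\pi_x^\pm$ put mass $(2/\kappa)\max(\pm a_i,0)$ at $t_i$, and additional mass $1-\sum_i|a_i|/\kappa$ at zero. These are probability measures on $[0,1]$ with the same mean. Define
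$$
\theta^\pm=\iint\Delta(P_{x,t})\,\pi_x^\pm(dt)\,F(dx).
$$
Because $\Delta(P_{x,t})-r_x(t)$ is affine in $t$,
$$
\theta^+-\theta^-=\frac2\kappa\int r_x(1)\,F(dx)=\frac2\kappa\,(\Delta-E[\varphi^*]).
$$
We may thus choose the law, and then $\eta>0$, so that $|\theta^+-\theta^-|>2(s+\eta)$.

Partition the covariate space into $k$ cells of probability $1/k$, and attach an independent uniform variable to each cell. Let $t^\pm(x)$ be the quantile of $\pi_x^\pm$ at the uniform variable of the cell containing $x$. The random laws with conditionals $P_{x,t^\pm(x)}$ define two priors on $\mathcal M$.

Suppose $X_1,\dots,X_n$ fall in distinct cells. Given these covariates, the observations are independent after averaging over the prior, and each has the law $P_{x,t}$ with $t$ equal to the mean of $\pi_x^\pm$. This is the same for both signs. The two marginal laws of the sample are therefore within $n^2/k$ in total variation.

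Under either prior, $\Delta$ is a sum of $k$ independent terms and has mean $\theta^\pm$. Each term is bounded by the integral over its cell of $\max_i|\Delta(P_{x,t_i(x)})|$. This function is integrable, because each $t_i(\cdot)$ defines a law in $\mathcal M$. The cell integrals thus have a fixed sum and a maximum tending to zero. Hence the prior variance of $\Delta$ tends to zero as $k\to\infty$.

The events $\{|\tilde\Delta-\theta^+|\le s+\eta\}$ and $\{|\tilde\Delta-\theta^-|\le s+\eta\}$ are disjoint. It follows that the probabilities of $\{|\tilde\Delta-\Delta|>s\}$ under the two priors sum to at least $1-o(1)$. Letting $k\to\infty$ proves (a).

*Proof of (b).* Fix a law in $\mathcal M$ and a measurable set $\mathcal E$ on which the spectral radius of $G(x)$ is bounded. The laws $P_{x,t(x)}$ with $t=0$ outside $\mathcal E$ form a star-shaped submodel to which (a) applies. Uniform consistency forces the bias on this submodel to be zero.

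Hence $\int_{\mathcal E}r_x(t)\,F(dx)=0$ for every such $\mathcal E$ and every constant $t\in[0,1]$. It follows that, for almost all $x$, $r_x$ vanishes at all rational $t\in[0,1]$. Lemma 1 then applies.

*Proof of (c).* Let $Y$ be binary, and let $P^*$ be strictly positive and free of $x$. Choose distinct numbers $\lambda_{w,a}$ close to one with $\sum_{w,a}\lambda_{w,a}P^*(w,a)=1$, and set
$$
P(w,z,a)=\lambda_{w,a}P^*(w,z,a).
$$
Then $G=\operatorname{diag}(\lambda_{w,a})$, and
$$
e_{w,a}=(2a-1)(\lambda_{w,1-a}-\lambda_{w,a})\,P^*(w,1-a)\ne0 .
$$
Indexing the pairs $(w,a)$ by $j$, equation (5) becomes
$$
r(t)=t^2\sum_j\frac{e_j\lambda_jd_j}{1-t+t\lambda_j}.
$$
The $\lambda_j$ are distinct, so as $d$ varies this ranges over all members of $\mathcal R$ with a double zero at the origin. In the notation of Lemma 2, choose $d$ so that
$$
r(t)=\epsilon\{Q(t)-1+2\Lambda^2t\}.
$$
For $\lambda_j$ close to one and then $\epsilon>0$ small, $b=M(h^*+d)$ is close to $b^*$. It is therefore realized by a law $P$ close to $P^*$.

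Let $\mathcal M$ consist of the laws with conditionals $P_{t(x)}$. Since $m+1$ is odd, $Q(1)=-1$, and so
$$
\operatorname{Bias}(\mathcal M)\ge r(1)=\epsilon(2\Lambda^2-2).
$$
Choose a bounded function $\ell$ with $E_{P^*}[\ell]=0$ and $E_P[\ell]=1$. Under $P_t$, the function $\varphi^*+\epsilon(2\Lambda^2\ell-1)$ has mean $\Delta(P_t)-\epsilon Q(t)$. Its absolute bias is thus at most $\epsilon$ throughout $\mathcal M$. As the $\lambda_j$ tend to one, $\rho\to1$ and $\Lambda\to1+2K$, which proves (c). $\square$
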